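# Nearly Tight Bounds on the VC-Dimension of Word-Association Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the VC-dimension of $d$-word $k$-proximity word-association patterns on documents of length at most $\ell$. For fixed $d$ and $\ell\ge k^{\sqrt d+2}$, we construct a shattered set of $\log\ell+(2d-2\sqrt d-5)\log k-O(\log\log\ell)$ binary documents. We also prove the upper bound $\log\ell+(2d-2\sqrt d+2)\log k+O(\log\log\ell)$ for fixed $d$, every $k$ and every alphabet. In that range, the coefficient of $\log k$ is thus $2d-2\sqrt d$ up to an absolute additive constant. When $d$ may grow, the dimension is $\Theta(\log\ell+d\log k)$, provided that $k$ exceeds an absolute constant and $\ell\ge dk$. All the bounds are unconditional.

**Keywords:** Text Databases, Proximity Word-association Patterns, VC-dimension, Agnostic Learning, Locally Recoverable Codes.

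## §1 Introduction

In this paper, we estimate how many texts can be classified in all possible ways by *proximity word-association patterns*.

Such a pattern lists $d$ words of arbitrary lengths. It asks that they occur in order, each starting at most $k$ letters after the start of the previous one. Shimozono, Arimura and Arikawa [8] gave an algorithm that finds a pattern of maximum agreement with a labeled sample. On random texts of total length $n$ it tests only about $k^{d-1}n$ candidates. Noting that the VC-dimension is polynomial, they concluded that the class is efficiently agnostically learnable.

The actual value of the dimension limits both results. It determines the number of documents that a learner needs. Moreover, on a shattered sample of $m$ documents, any list of candidates chosen without the labels must have $2^m$ members.

For a single word of unrestricted length, Golovnev, Göös, Reichman and Shinkar [4] showed that the dimension on texts of length $\ell$ is $\log\ell$ up to lower order terms. They observed that conjunctions of constantly many words keep the order $\log \ell$. DiCicco and Reichman [3] showed that binary subsequences of length $d$ have dimension $\Theta(d)$. Neither result gives the dependence on the proximity. For our class with fixed $d$, the best earlier upper bound known to us is $d\log\ell+O(\log\log\ell)$, which follows by counting the canonical patterns of [8].

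The count $k^{d-1}n$ suggests the value $\log\ell+(d-1)\log k$. Allowing each word about $k$ choices at both ends suggests $\log\ell+(2d-O(1))\log k$. Both guesses are wrong for large $d$. For fixed $d$ and $\ell\ge k^{\sqrt d+2}$, we prove that the dimension $V$ satisfies

$$(2d-2\sqrt d-5)\log k-O(\log\log\ell)\ \le\ V-\log\ell\ \le\ (2d-2\sqrt d+2)\log k+O(\log\log\ell).$$

The error terms are negligible when $k$ is a small fixed power of $\ell$. We also prove $V=\Theta(\log\ell+d\log k)$ with absolute constants, for all $d$, all sufficiently large $k$ and all $\ell\ge dk$.

The square root has the following origin. A document that contains a word also contains its prefixes, so it cannot test one bit of the length of a word. It can do so if the lengths are bound in groups of $g$ with a constant sum, by listing all the values of a group. The sums use up $d/g$ degrees of freedom, and the lists use up a factor of about $k^g$ in the document length. The loss $d/g+g$ is smallest at $g=\sqrt d$.

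To show that nothing does essentially better, we turn the word lengths of maximal patterns into a code in which each block can be recovered from little information about the others. We then adapt the rate bound for *locally recoverable codes* of Gopalan et al. [5], using the random-order argument of Tamo, Barg and Frolov [10]. The geometric view of patterns comes from [6, 8], and we use the heavy paths of Sleator and Tarjan [9]. The known bound $O(t^{\lfloor d/2\rfloor})$ on the complexity of a union of $t$ orthants [2] also applies to this geometry, but it is too weak to give the square root.

We first fix the notions. Next we prove the upper bounds, and then we construct the shattered samples. We close with the consequences for learning and for candidate lists.

## §2 Notions and Definitions

The alphabet $\Sigma$ has at least two letters, and logarithms are to base 2. We write $s[i,j]$ for the subword of $s$ from position $i$ to position $j$, and $s[i,*]$ for the suffix starting at $i$. Intervals $[i,j]$ consist of integers. Vectors are compared coordinatewise, and $\mathbf 1_i$ is the $i$th unit vector.

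Let $d,k\ge1$. As in [8], a *$(d,k)$-pattern* is a pair $\pi=\langle(w_1,\dots,w_d),k\rangle$ with $w_j\in\Sigma^*$. A *sample* $S$ is a finite set of strings, called *documents*. A *placement* is a tuple $(s;i_1,\dots,i_d)$ of a document and positions in it with $0<i_{j+1}-i_j\le k$ for all $j<d$. The pattern *occurs* at this placement if each $w_j$ is a prefix of $s[i_j,*]$, and it then *matches* $s$. The words may overlap. A sample of total length $n$ has at most $k^{d-1}n$ placements.

**Definition 2.1**
The *trace* of a pattern on $S$ is the set of documents that it matches. We denote by $\Pi(S)$ the number of distinct traces of $(d,k)$-patterns, and call $S$ *shattered* if $\Pi(S)=2^{|S|}$. The *VC-dimension* $V(d,k,\ell)$ is the largest size of a shattered sample whose documents have length at most $\ell$.

We always assume $\ell\ge4$. The constants in $O_d(\cdot)$ and $\Omega_d(\cdot)$ depend only on $d$.

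Fix a sample and a tuple $U=(U_1,\dots,U_d)$ of strings. The *corner* of a placement $(s;i_1,\dots,i_d)$ is the vector $c$ in which $c_j$ is the length of the longest common prefix of $U_j$ and $s[i_j,*]$. We also call $c$ a corner of $s$.

For $x\in\mathbb N^d$, let $T(x)$ be the set of documents having a corner $c\ge x$. If $x_j\le|U_j|$ for all $j$, then $T(x)$ is the trace of the pattern with the words $U_j[1,x_j]$. Otherwise $T(x)$ is empty. We call $x$ *closed* if $T(x)\ne\emptyset$ and $T(x+\mathbf 1_i)\ne T(x)$ for every $i$.

**Lemma 2.1**
If $T(x)\neq\emptyset$, then $T(x)=T(x')$ for some closed $x'\ge x$. If $x$ is closed, then for each $i$ there are a document $s_i$ and a corner $c^i$ of $s_i$ such that $c^i\ge x$, $c^i_i=x_i$, and no corner $c$ of $s_i$ satisfies $c\ge x+\mathbf 1_i$.

*Proof*
Raise coordinates of $x$ as long as $T$ stays unchanged. This process stops because the strings $U_j$ are finite. For the second claim, take $s_i\in T(x)\setminus T(x+\mathbf 1_i)$ and any corner $c^i\ge x$ of $s_i$. ■

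## §3 Counting the Traces of Associations of a Bounded Number of Words

We first show that a word has few useful lengths once a longer word is known.

**Lemma 3.1**
Let $j\ne a$ and $r=|j-a|k$. There is a set $F_{j,a}$ of at most $3r$ integers, depending only on $U,j,a,k$, such that every closed $x$ with $x_j<x_a-r$ has $x_j\in F_{j,a}$.

*Proof*
Put $0,\dots,r-1$ in $F_{j,a}$, and suppose that $r\le x_j<x_a-r$. Take a placement $(s;i_1,\dots,i_d)$ with the corner $c^j$ of Lemma 2.1. Let $\delta=i_j-i_a$, so that $0<|\delta|\le r$, and let $y_0=\max(1,1-\delta)$. Then $y_0\le x_j+1$.

For $y_0\le y\le x_j+1$ we have $1\le y+\delta\le x_a$. Since $U_a[1,x_a]$ occurs at $i_a$, this gives $s[i_j+y-1]=U_a[y+\delta]$. Now $c^j_j=x_j$. Hence $x_j+1$ is the least $y\ge y_0$ at which $U_j[y]$ is undefined or differs from $U_a[y+\delta]$. So $x_j$ is determined by $U$ and $\delta$, which adds at most $2r$ values. ■

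This already gives a bound that is uniform in all the parameters.

**Theorem 3.1**
For all $d,k,\ell$ and every alphabet, $V(d,k,\ell)\le2\log\ell+2(d-1)\log k+10d$.

*Proof*
Let $S$ be shattered with $|S|=m\ge1$, and fix $s\in S$. Each of the $2^{m-1}$ traces containing $s$ comes from a pattern that occurs at one of at most $k^{d-1}\ell$ placements in $s$. For that placement put $U_j=s[i_j,*]$. The trace is then $T(x)$ for a closed $x$, so it suffices to count the closed vectors for a fixed $U$.

Order the indices by the values $x_j$, breaking ties by index. For each $j$ other than the top one, let $a(j)$ be a nearest index that is higher in this order. Put $\Delta_j=|j-a(j)|$ and $\lambda_j=\lfloor\log\Delta_j\rfloor$.

The top index and the indices with $\Delta_j\ge2^r$ are pairwise at distance at least $2^r$. So at most $(d-1)/2^r$ indices have $\lambda_j\ge r$, and summing over $r\ge1$ gives $\sum_j\lambda_j\le d-1$.

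There are $d\le2^{d-1}$ choices of the top index, and at most $4^{d-1}$ choices of the sequence $(\lambda_j)$. Each $a(j)$ then has at most $2\cdot2^{\lambda_j}$ choices. The top coordinate has at most $\ell+1$ values. Given $x_{a(j)}$, Lemma 3.1 leaves at most $4\Delta_jk+1\le10\cdot2^{\lambda_j}k$ values for $x_j$.

The number of closed vectors is therefore at most $(\ell+1)(640k)^{d-1}$. Thus $2^{m-1}\le\ell(\ell+1)(640k^2)^{d-1}$, which implies the claim. ■

For the sharper bound we need a lemma on codes. It differs from the usual locality bound in that a recovering set may be large, as long as it takes few values. Put

$$\theta=\frac1{1+\sqrt d},\qquad\rho=(1-\theta)^2=d\theta^2 .$$

**Lemma 3.2**
Let $E$ be the disjoint union of finite sets $E_1,\dots,E_d$, and let $\mathcal C\subseteq\{0,1\}^E$ be nonempty. Let $R_0,\dots,R_d\subseteq E$ satisfy $R_i\cap E_i=\emptyset$ for $i\ge1$. Suppose that the following hold for the words $u\in\mathcal C$:

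1. The restriction $u|R_0$ takes at most $t$ values.
2. For each $i\ge1$ and each value of $u|R_0$, the restriction $u|R_i$ takes at most $t$ values.
3. For each $i\ge1$, the restriction $u|(R_0\cup R_i)$ determines $u|E_i$.

Then $|\mathcal C|\le t\,2^{\rho|E|}$.

*Proof*
Let $u$ be uniform on $\mathcal C$, and fix a linear order on $E$. With $H$ denoting Shannon entropy, define

$$\eta_{0,e}=H\big(u_e\mid u_{e'}:e'\in R_0,\ e'<e\big)\qquad(e\in R_0),$$

$$\eta_{i,e}=H\big(u_e\mid u|R_0,\ u_{e'}:e'\in R_i,\ e'<e\big)\qquad(i\ge1,\ e\in R_i\setminus R_0).$$

All these numbers are at most 1. By the chain rule and conditions 1 and 2, $\sum_e\eta_{i,e}\le\log t$ for each $i\ge0$.

Reveal the bits of $u$ as follows. First reveal $R_0$ in increasing order. Then go through $i=1,\dots,d$ in a uniformly random order. At the turn of $i$, reveal the remaining bits of $R_i$ in increasing order, and then the remaining bits of $E_i$.

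For a given order, the *cost* of a bit is its entropy conditioned on the bits revealed earlier. The costs add up to $\log|\mathcal C|$. A bit $e$ revealed as a part of $R_i$ costs at most $\eta_{i,e}$. A bit revealed as a part of $E_i$ costs nothing, by condition 3.

Let $e\in E_j\setminus R_0$ lie in exactly $\nu$ of the sets $R_1,\dots,R_d$. Put $\sigma_e=\sum_{i\ge1:\,e\in R_i}\eta_{i,e}$, so that $\sigma_e\le\nu$. These $\nu$ indices and $j$ are distinct, and each is equally likely to come first among them. The expected cost of $e$ is therefore at most

$$\frac{\sigma_e}{\nu+1}\le\frac{\sigma_e}{\sigma_e+1}\le\rho+\theta^2\sigma_e .$$

The last inequality is equivalent to $(\theta\sigma_e-(1-\theta))^2\ge0$. A bit $e\in R_0$ costs $\eta_{0,e}\le\rho+(1-\rho)\eta_{0,e}$. Summing over $E$, we obtain

$$\log|\mathcal C|\le\rho|E|+(1-\rho+d\theta^2)\log t=\rho|E|+\log t.\qquad■$$

Now we encode closed vectors so that Lemma 3.2 applies. Put $K=dk$ and $b=\lceil\log3K\rceil$.

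**Lemma 3.3**
Fix $U$ and a sample of $m$ documents. Let $x^0\in\mathbb N^d$, and suppose that exactly $t$ placements have a corner $c\ge x^0$. Then the number of closed vectors $x\ge x^0$ is at most
$$d\,2^d\,m^d\,(b+1)^{d^2}\cdot t\,2^{\rho db}.$$

*Proof*
For a set $A$ of at most $2^b$ integers, the *code* of $v\in A$ is its rank in $A$, counted from 0 and written with $b$ bits. Let $\gamma\ge v$. A prefix $p$ of this code is *safe for $\gamma$* if all the elements of $A$ whose codes begin with $p$ are at most $\gamma$. The whole code is safe. We use the following fact.

($*$) The shortest safe prefix $p$ is determined by $A$, $\gamma$ and $|p|$.

Indeed, let $p$ be nonempty, and let $p'$ be $p$ without its last bit. The elements whose codes begin with $p'$ include one that is at most $\gamma$ and one that is greater. At most one bit string of each length has this property. Moreover $p=p'0$, since if $p'1$ were safe then $p'$ would be safe as well.

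Let $x\ge x^0$ be closed, and fix $s_i$ and $c^i$ as in Lemma 2.1. Each $c^i$ is the corner of one of the $t$ placements. Let $a$ be the first index at which $x$ is largest, and let $J=\{j:x_j\ge x_a-K\}$.

We shall choose for each $j$ a set $A_j\ni x_j$ of size at most $3K$. Once $A_j$ is chosen, we define two objects for each $i\ne j$. The string $p_{ij}$ is the shortest prefix of the code of $x_j$ that is safe for $c^i_j$. The number $\tau_{ij}$ is the largest element of $A_j$ whose code begins with $p_{ij}$. Thus

$$x_j\le\tau_{ij}\le c^i_j.\tag{1}$$

For $j\notin J$ take $A_j=F_{j,a}$, which contains $x_j$ by Lemma 3.1. Next define

$$Z=\max\Big\{\min_{j\in J}c_j\ :\ c\text{ is a corner of }s_a,\ c_j\ge\tau_{aj}\text{ for all }j\notin J\Big\}.$$

By (1), the corner $c^a$ takes part in this maximum, so $Z\ge x_a-K$. A corner giving a value above $x_a$ would satisfy $c\ge x+\mathbf 1_a$, so $Z\le x_a$. For $j\in J$ we may therefore take $A_j=[Z-K,Z+K]$.

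By (1) and Lemma 2.1, for every $i$ we have

$$x_i=\max\{c_i:c\text{ is a corner of }s_i,\ c_j\ge\tau_{ij}\text{ for all }j\ne i\}.\tag{2}$$

The *type* of $x$ consists of $a$, $J$, the documents $s_1,\dots,s_d$, and all the lengths $|p_{ij}|$. There are at most $d2^dm^d(b+1)^{d^2}$ types. Fix one of them.

Let $u(x)$ be the concatenation of the codes of $x_1,\dots,x_d$, and let $E_j$ be the positions of the $j$th code. Let $R_0$ be the positions of the prefixes $p_{aj}$ with $j\notin J$. For $i\ge1$, let $R_i$ be the positions of the prefixes $p_{ij}$ with $j\ne i$. These sets of positions depend only on the type, and so do the sets $A_j$ with $j\notin J$.

The restriction $u|R_0$ determines $Z$, and hence all the sets $A_j$. In particular, $u(x)$ determines $x$. We check the three conditions of Lemma 3.2.

1. By ($*$), the corner $c^a$ determines $u|R_0$.
2. Given $u|R_0$, all the $A_j$ are known. By ($*$), the corner $c^i$ then determines $u|R_i$.
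3. The restriction $u|(R_0\cup R_i)$ determines all the $A_j$, and the $\tau_{ij}$ with $j\ne i$. By (2), it determines $x_i$ and its code.

Hence at most $t2^{\rho db}$ closed vectors have this type. ■

**Theorem 3.2**
Over any alphabet, every sample $S$ of $m$ documents with total length $n\ge2$ satisfies
$$\Pi(S)\le n\,k^{2d-2\sqrt d+2}\,\big(2m\log(nk)\big)^{O_d(1)}.$$

*Proof*
Consider the uncompacted trie of all the suffixes of the documents. Its nodes are the subwords of the documents. Weight each node by its number of occurrences in $S$, and join each internal node to one child of largest weight. This partitions the nodes into *heavy paths*. Every other child has at most half the weight of its parent. So a path from the root meets at most $1+\log n$ heavy paths.

For a tuple $P=(P_1,\dots,P_d)$ of heavy paths, let $U_j$ be the last node of $P_j$, and let $x^0_j$ be the length of its first node. Let $t_P$ be the number of placements with a corner $c\ge x^0$. A placement is counted in $t_P$ exactly when the trie path of $s[i_j,*]$ meets $P_j$ for each $j$. Therefore

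$$\sum_Pt_P\le k^{d-1}n\,(1+\log n)^d .$$

The words of a pattern with a nonempty trace lie on some tuple $P$. By Lemma 2.1, this trace equals $T(x)$ for a closed $x\ge x^0$. We sum the bound of Lemma 3.3 over all $P$ and add one for the empty trace. Since $2^b<6dk$, the resulting exponent of $k$ is

$$d-1+\rho d=d-1+\frac{d^2}{(1+\sqrt d)^2}<2d-2\sqrt d+2 .$$

The inequality follows from $(d-2\sqrt d+3)(1+\sqrt d)^2=d^2+4\sqrt d+3$. ■

**Corollary 3.1**
For all $k,\ell$ and every alphabet,
$$V(d,k,\ell)\le\log\ell+(2d-2\sqrt d+2)\log k+O_d(\log\log\ell).$$

*Proof*
Proximities above $\ell$ are equivalent to $\ell$, so we may assume $k\le\ell$. A shattered sample has $m=O_d(\log\ell)$ documents by Theorem 3.1, and its total length is $n\le m\ell$. Take logarithms in Theorem 3.2. ■

## §4 Shattering Binary Documents by Associations of Words

The main result of this section shows that Corollary 3.1 is nearly optimal, even over two letters.

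**Theorem 4.1**
Let $\ell\ge k^{\sqrt d+2}$. Over the binary alphabet, and hence over every larger one,
$$V(d,k,\ell)\ge\log\ell+(2d-2\sqrt d-5)\log k-O_d(\log\log\ell).$$

Our constructions follow the scheme used in [4]. We index patterns by the strings of $m$ bits, and build for each bit a document that is matched exactly when that bit is 1. These $m$ documents are distinct and shattered.

It is convenient to work first over a larger alphabet $\Gamma$. If $|\Gamma|\le2^\beta$, give each letter a distinct name $u_1\cdots u_\beta\in\{0,1\}^\beta$ and encode it as $110u_10u_20\cdots u_\beta0$. The codewords have length $B=2\beta+3$. Let $\varphi$ apply this encoding letter by letter.

**Lemma 4.1**
Let $w_1,\dots,w_d\in\Gamma^*$ be nonempty, and let $k\ge B$. Then $\langle(\varphi(w_1),\dots,\varphi(w_d)),k\rangle$ matches $\varphi(s)$ if and only if $\langle(w_1,\dots,w_d),\lfloor k/B\rfloor\rangle$ matches $s$.

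*Proof*
The string $11$ occurs in $\varphi(s)$ only at the beginning of a codeword. So the occurrences of $\varphi(w_j)$ correspond to those of $w_j$, with all distances multiplied by $B$. ■

We begin with two elementary bounds. The first is essentially the one-word construction of [4].

**Lemma 4.2**
Over the binary alphabet, the following hold.

1. For all $d,k,\ell$, we have $V(d,k,\ell)\ge\log\ell-\log(d+2\log\ell+5)-1$.
2. There is an absolute constant $k_0$ such that $V(d,k,\ell)\ge\frac d2\log k$ whenever $k\ge k_0$ and $\ell\ge dk$.

*Proof*
(1) Take $\beta=\lceil\log\ell\rceil$, and let $N$ be the largest power of two with $N(B+d)\le\ell$. If there is none, the claim is trivial. For each letter $z\in[0,N-1]$ put $w_z=\varphi(z)0^d$. The pattern with the words $w_z,w_z[2],\dots,w_z[d]$ matches a document exactly when $w_z$ occurs in it. For each bit of $z$, concatenate the words $w_z$ in which that bit is 1. The resulting $\log N$ documents are shattered.

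(2) Take $\beta=\lceil\log4k\rceil$, $\kappa=\lfloor k/B\rfloor$ and $L=\lfloor\kappa/2\rfloor$. Let $Q$ be the largest power of two with $Q\le L$. For large $k$ we have $Q\ge\sqrt k$.

A document consists of $d$ slots of length $L$. Slot $j$ lists the letters $(j\bmod3,v)$ for $v$ in a set $A_j\subseteq[0,Q-1]$, padded with a blank letter. For $v\in[0,Q-1]^d$, consider the pattern of proximity $\kappa$ whose $j$th word is the letter $(j\bmod3,v_j)$.

Positions in adjacent slots are within distance $\kappa$, while positions at least four slots apart are not. The residues therefore force consecutive words into consecutive slots. Since there are only $d$ slots, the pattern matches exactly when $v_j\in A_j$ for all $j$.

Each of the $d\log Q$ bits of $v$ can thus be tested by one document. Apply Lemma 4.1; the encoded length is $dLB\le\ell$. ■

For the main construction, fix integers $N,q\ge1$ and a proximity $\kappa\ge3q+2$. The alphabet $\Gamma$ consists of $\mathtt a$, a blank $\#$, and *markers* $\mathtt b_{z,j}$ for $z\in[0,N-1]$ and $j\in[1,d]$. For $x,y\in[0,q]^d$, let $\pi(z,x,y)$ be the pattern of proximity $\kappa$ with the words

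$$w_j=\mathtt a^{x_j}\,\mathtt b_{z,j}\,\mathtt a^{y_j}\qquad(1\le j\le d).$$

For $X,Y\in[0,q]^d$ and $D\in[-q,q]^{d-1}$, the *window* $W(z,X,Y,D)$ is the following string. It contains the blocks $\mathtt a^{X_j}\mathtt b_{z,j}\mathtt a^{Y_j}$ for $j=1,\dots,d$ in order. Between blocks $j$ and $j+1$ it has just enough blanks to put their markers at distance $\kappa-D_j$. It ends with $\kappa$ blanks.

Consecutive blocks are separated by at least $\kappa-3q-1\ge1$ blanks. A window has length at most $2d\kappa$.

**Lemma 4.3**
The pattern $\pi(z,x,y)$ matches a concatenation of windows if and only if one of them is a window $W(z,X,Y,D)$ with the same $z$ and with
$$x\le X,\qquad y\le Y,\qquad x_j-x_{j+1}\le D_j\quad(1\le j<d).$$

*Proof*
The words contain no blank, and nonblank letters of different windows are more than $\kappa$ apart. Hence an occurrence lies within one window. The word $w_j$ must be aligned with the marker $\mathtt b_{z,j}$, and it fits there exactly when $x_j\le X_j$ and $y_j\le Y_j$. The distance from the start of $w_j$ to the start of $w_{j+1}$ is then $\kappa-D_j+x_j-x_{j+1}$. This is positive, and it is at most $\kappa$ exactly when $x_j-x_{j+1}\le D_j$. ■

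The last condition of Lemma 4.3 passes a lower bound on $x_j$ on to $x_{j+1}$. Because of this, fixing just four sums will let us test all the left ends of the words, while the right ends need about $\sqrt d$ sums.

*Proof of Theorem 4.1*
We may assume that $\ell$ is large in terms of $d$, since otherwise the error term absorbs the bound. We may also assume $k\ge\log^2\ell$, since otherwise Lemma 4.2(1) suffices. Put

$$g=\lceil\sqrt d\rceil,\qquad h=\lceil(g+1)/2\rceil,\qquad h'=\lfloor(g+1)/2\rfloor .$$

Then $h+h'=g+1$ and $hh'\ge g^2/4\ge d/4$.

Take $\beta=\lceil\log(d\ell+2)\rceil$, $\kappa=\lfloor k/B\rfloor$ and $q=\lfloor(\kappa-2)/3\rfloor$. Let $Q$ and $N$ be the largest powers of two with

$$Q\le q/g,\qquad N\le\ell/(2dk^g).$$

Both exist, because $k\ge\log^2\ell$ and $\ell\ge k^{g+1}$. We have $Q=\Omega_d(k/\log\ell)$ and $|\Gamma|=dN+2\le2^\beta$.

*The patterns.* Partition $[1,d]$ into $\lceil d/g\rceil$ *end groups* of size at most $g$. Partition $[1,d]$ a second time into $\lceil d/h\rceil$ intervals of size at most $h$, called *segments*. The first index of a segment is its *head*. Partition the heads into $\lceil d/(hh')\rceil\le4$ *head groups* of size at most $h'$.

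Declare one coordinate of $y$ in each end group to be *dependent*, and likewise one coordinate of $x$ in each head group. All the other coordinates are *free* and range over $[0,Q-1]$. Choose the dependent coordinates so that $y$ sums to $q$ on every end group and $x$ sums to $q$ on every head group. They lie in $[0,q]$ because $gQ\le q$.

Call the resulting vectors *admissible*. The number of free coordinates is

$$f\ge2d-\lceil d/g\rceil-4 .$$

Thus the patterns $\pi(z,x,y)$ with admissible $x,y$ are indexed by $m=\log N+f\log Q$ independent bits.

*The documents.* We build one concatenation of windows for each bit. Any entry of $X$, $Y$ or $D$ that is not specified below equals $q$, and so imposes no condition.

(i) For a bit of $z$, take one window for each $z$ in which that bit is 1. By Lemma 4.3, this document tests the bit.

(ii) For a bit of a free $y_j$, let $G$ be the end group of $j$. Take every $z$, and every restriction $v$ of an admissible $y$ to $G$ in which that bit of $v_j$ is 1. Include the window with $Y=v$ on $G$.

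The condition of this window is $y\le v$ on $G$. Both sides sum to $q$, so the condition is equivalent to $y=v$ on $G$. Hence the document tests the bit. It has at most $NQ^{g-1}$ windows.

(iii) For a bit of a free $x_j$, let $I$ be the segment of $j$, and let $G$ be the head group containing the head of $I$. Take every $z$, and every restriction $v$ of an admissible $x$ to $G\cup I$ in which that bit of $v_j$ is 1. Include the window with $X=v$ on $G\cup I$, and with $D_i=v_i-v_{i+1}$ whenever $i,i+1\in I$.

If $x=v$ on $G\cup I$, the conditions of this window hold. Conversely, suppose that they hold. Comparing sums gives $x=v$ on $G$, and in particular at the head of $I$. If $x_i=v_i$ and $i,i+1\in I$, then
$$v_{i+1}=x_i-D_i\le x_{i+1}\le v_{i+1}.$$
By induction, $x=v$ on all of $I$. Hence the document tests the bit. The set $G\cup I$ has at most $(h'-1)+(h-1)=g-1$ free coordinates, so there are again at most $NQ^{g-1}$ windows.

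*The count.* By Lemma 4.1, the encoded documents are shattered by $(d,k)$-patterns. Each has length at most $NQ^{g-1}\cdot2d\kappa B\le2dk^gN\le\ell$. Their number is

$$m=\log N+f\log Q\ge\log\ell+(f-g)\log k-O_d(\log\log\ell).$$

It remains to show that $g+\lceil d/g\rceil<2\sqrt d+1$. If $d\le g(g-1)$, the left side is at most $2g-1$, and $\sqrt d>g-1$. Otherwise the left side is at most $2g$, and $\sqrt d>g-\frac12$. Hence $f-g>2d-2\sqrt d-5$. ■

**Corollary 4.1**
There is an absolute constant $k_0$ such that, for all $d\ge1$, $k\ge k_0$ and $\ell\ge dk$,
$$V(d,k,\ell)=\Theta(\log\ell+d\log k).$$
The implied constants are independent of $d,k,\ell$ and the alphabet.

*Proof*
The upper bound is Theorem 3.1. For large $k_0$, Lemma 4.2 gives both $V\ge\frac12\log\ell-\log d$ and $V\ge\frac d2\log k\ge\log d$. These imply the lower bound. ■

## §5 Agnostic PAC-Learning and Candidate Lists

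An agnostic learner receives independent labeled examples from an arbitrary distribution. With probability at least $1-\delta$, it must output a classifier whose error exceeds that of the best pattern by at most $\varepsilon$.

For a class of VC-dimension $V\ge 1$ and sufficiently small $\varepsilon,\delta$, the number of examples needed is $\Theta((V+\log(1/\delta))/\varepsilon^2)$, and maximizing the agreement attains this bound [1, 7]. Corollary 4.1 therefore gives the following.

**Corollary 5.1**
Let $k\ge k_0$ and $\ell\ge dk$, and let $\varepsilon,\delta$ be below an absolute constant. The sample complexity of agnostically learning $(d,k)$-patterns on documents of length at most $\ell$ is
$$\Theta\!\left(\frac{\log\ell+d\log k+\log(1/\delta)}{\varepsilon^2}\right).$$

Next, call a set of $(d,k)$-patterns a *candidate list* for $S$ if it contains a pattern of maximum agreement for every labeling of $S$. The algorithm of [8] works by generating and testing such a list.

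**Corollary 5.2**
Fix $d$, and let $\ell\ge k^{\sqrt d+2}$. There is a sample of $O(\log\ell)$ binary documents of length at most $\ell$ for which every candidate list has size at least
$$\ell\,k^{2d-2\sqrt d-5}/(\log\ell)^{O(1)}.$$
Conversely, every sample of $(\log\ell)^{O(1)}$ documents of length at most $\ell$ has a candidate list of size at most $\ell\,k^{2d-2\sqrt d+2}(\log\ell)^{O(1)}$.

*Proof*
If the positive documents form a trace, then only patterns with that trace are optimal. Also, one pattern for each trace always suffices. The smallest candidate list therefore has size $\Pi(S)$. Apply Theorems 4.1, 3.1 and 3.2. ■

Let $d\ge11$, and let $k$ be a sufficiently small fixed power of $\ell$. Then the lower bound exceeds $k^{d-1}n$ by a polynomial factor, where $n$ is the total length. So no method that tests a candidate list can extend the running time of [8] from random texts to all texts, even with logarithmically many documents. This argument does not apply to algorithms that use the labels to prune the search.

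The converse in Corollary 5.2 does need the number of documents to be small. Over the alphabet $\Gamma$, take $N=1$, $\kappa=k$ and $q=\lfloor(k-2)/3\rfloor$. Consider the $2dq$ single windows in which one entry of $X$ or $Y$ is below $q$ and all the other entries equal $q$. They have total length $O_d(k^2)$ and $(q+1)^{2d}$ traces.

## §6 Conclusion

We showed that, for fixed $d$ and $\ell\ge k^{\sqrt d+2}$, the proximity contributes $(2d-2\sqrt d\pm O(1))\log k$ to the VC-dimension of $(d,k)$-patterns, up to $O(\log\log\ell)$. We also determined the dimension up to an absolute factor for all $d$, when $k\ge k_0$ and $\ell\ge dk$. Our two bounds on the coefficient of $\log k$ differ by 7. Its exact value remains open, as does its behavior for shorter documents.
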